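# How inevitable are adversarial examples? The exact Euclidean limit on the cube

Claude

*Autonomous unpublished manuscript*

## Abstract

Shafahi et al. limit the robustness of every classifier on $[0,1]^n$ with an isoperimetric inequality: a set of volume $\Phi(\alpha)$ has a Euclidean $\epsilon$-expansion of volume at least $\Phi(\alpha+\sqrt{2\pi}\,\epsilon)$. How far can this be improved? We show that once $\epsilon$ exceeds an absolute constant, the best dimension-free bound is exactly $\Phi(\alpha+\pi\epsilon)$, for every $\alpha$ and with no error term. The same formula is false for small $\epsilon$. We also determine the effect of dimension: for radii up to a constant fraction of the diameter, the smallest expansion of half of the cube has volume $\Phi(\pi\epsilon+\Theta(\epsilon^3/n))$.

## 1 Introduction

Shafahi et al. (2018) showed that an image class whose density is not too large cannot be classified robustly. Their argument is as strong as the isoperimetric inequality behind it. On the sphere that inequality is exact. On the cube, where images live, it is borrowed from Gaussian space at a loss, and the extremal sets are unknown.

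This paper finds the exact dimension-free inequality for all sufficiently large Euclidean radii. For example, suppose that a class has density at most $U$, and that the classifier assigns it half of the cube. Then its robust accuracy is at most
$$\min\{1,\ U\,\Phi(-\pi\epsilon)\},$$
and no smaller number works in all dimensions.

An exact answer is unexpected, because sets of volume near $1/2$ can grow strictly more slowly than this formula allows. We show that a set which gains in this way must give back the whole gain over a long enough expansion. In Section 5 we quantify what is left over in a fixed dimension.

### 1.1 Background: from $\sqrt{2\pi}$ to $\pi$

Concentration of measure was also applied to adversarial examples by Gilmer et al. (2018), Fawzi et al. (2018) and Mahloujifar et al. (2018). On the cube, the rate $\sqrt{2\pi}$ comes from a Lipschitz map out of Gaussian space (Ledoux, 2001, Proposition 2.8). Ismailov et al. (2023) studied the largest distance between two sets of given volume, and placed the true rate between $\sqrt{2\pi}$ and $\sqrt{12}$.

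That $\pi$ is the right rate *to leading order* follows from classical results. The log-Sobolev constant of the interval is $\pi^2$ (see Émery & Yukich, 1987). The associated transport inequality (see Bobkov et al., 2001) bounds the volume outside the expansion of half of the cube by $\exp(-(\pi\epsilon-\sqrt{2\log 2})^2/2)$ for large $\epsilon$. This exceeds the truth by a factor exponential in $\epsilon$.

The closest work concerns surface area, which is the limit $\epsilon\to0$. Glaudo (2023) improved the Gaussian comparison at every volume other than $1/2$. Yu (2026) proved that slabs are optimal for volumes near $1/2$. Yu also records that level sets of $\sum_i\cos\pi x_i$ have limiting area $\pi\phi(\alpha)$ at volume $\Phi(\alpha)$, and reports a recent proof that this is optimal at small volumes (Theorem 1.8 and Remark 1.10 there). We use the same sets as examples.

Even the complete least-area function would not yield our inequality by integration. At volume $1/2$ the least area is $1<\pi\phi(0)$, so integrating through the middle volumes loses an additive constant inside $\Phi$. We instead prove inequalities for *direction-dependent* surface areas, whose corrections cancel along the expansion.

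Several tools are borrowed. Our functional is modeled on that of Bobkov (1997). We study an extremal counterexample, in the spirit of Barchiesi et al. (2017), using the gradient estimate of Modica (1985) and a variant of the computation of Émery & Yukich (1987). We pass to sets through Hamilton–Jacobi equations, as in Bobkov et al. (2001).

### 1.2 Notation

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The expansion $\mathcal A(\epsilon)$ consists of the points of the cube within Euclidean distance $\epsilon$ of some point of $\mathcal A$. Sets and classifiers are Borel. The letter $C$ denotes an absolute constant that may change from line to line. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are also absolute.

In proofs we rescale the cube to $[0,\pi]^n$, with uniform probability measure $\mu$ and radius $T=\pi\epsilon$. Functions and sets are extended to be even and $2\pi$-periodic in each variable, so that $\mu$ is also the uniform measure on a torus.

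## 2 Problem setup

We use the model of Shafahi et al. A class $c$ has a density $\rho_c$ on $[0,1]^n$ with supremum $U_c$. A classifier $\mathcal C$ gives the label $c$ to a fraction $f_c\in(0,1)$ of the cube.

**Definition 1.** A point $x$ is *safe* if $\mathcal C(\hat x)=c$ for every $\hat x$ in the cube with $\|x-\hat x\|_2\le\epsilon$. The *robust accuracy* of the class is the probability that a sample from $\rho_c$ is safe.

Thus the safe set is the complement of the $\epsilon$-expansion of $\{\mathcal C\ne c\}$.

## 3 The simple case: adding up cosines

We start with a family of sets that expand slowly.

**Lemma 1 (Expansion of cosine sets).** *Fix $\alpha\in\mathbb R$ and $\epsilon>0$. Let $\mathcal A_n\subset[0,1]^n$ be the sublevel set of $\sum_i\cos\pi x_i$ with volume $\Phi(\alpha)$. Then*
$$\limsup_{n\to\infty}\operatorname{vol}[\mathcal A_n(\epsilon)]\le\Phi(\alpha+\pi\epsilon).$$

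*Proof.* After rescaling, $\mathcal A_n=\{S\le\alpha_n\}$, where
$$S(x)=\sqrt{2/n}\,\sum_i\cos x_i .$$
By the central limit theorem, $S$ is asymptotically standard normal and $\alpha_n\to\alpha$. The Hessian of $S$ has operator norm at most $\sqrt{2/n}$. So every $x$ within distance $T$ of $\mathcal A_n$ satisfies
$$S(x)\le\alpha_n+T|\nabla S(x)|+T^2/\sqrt{2n}.$$
Finally, $|\nabla S|^2=\frac2n\sum_i\sin^2x_i\to1$ in probability. ∎

## 4 What about every other classifier?

Our main result says that, at large radii, no set does better. This remains true if the attacker must pay extra for concentrating a perturbation on few pixels.

**Theorem 1 (Exact isoperimetry at large radii).** *There are absolute constants $\epsilon_0,c_0>0$ with the following property. Let $n\ge1$ and $\epsilon\ge\epsilon_0$, and let $\mathcal A\subset[0,1]^n$ have volume $\Phi(\alpha)$. Then*
$$\operatorname{vol}\big\{x\in[0,1]^n:\ \|x-y\|_2^2+c_0\|x-y\|_4^4\le\epsilon^2\text{ for some }y\in\mathcal A\big\}\ \ge\ \Phi(\alpha+\pi\epsilon).\tag{1}$$
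*Consequently,*
$$\operatorname{vol}[\mathcal A(\epsilon)]\ \ge\ \Phi\big(\alpha+\pi\epsilon+c_0\epsilon^3/n\big).\tag{2}$$

Together with Lemma 1, this shows that the infimum of $\operatorname{vol}[\mathcal A(\epsilon)]$ over all dimensions and all sets of volume $\Phi(\alpha)$ equals $\Phi(\alpha+\pi\epsilon)$. It also gives the optimal Euclidean form of Theorem 2 of Shafahi et al.

**Theorem 2 (The exact limit on robustness).** *For $\epsilon\ge\epsilon_0$, the robust accuracy of class $c$ is at most*
$$U_c\,\Phi\big(\Phi^{-1}(f_c)-\pi\epsilon-c_0\epsilon^3/n\big).$$
*For $U\ge1$ and $0<f<1$, its supremum over all dimensions, densities with $U_c\le U$, and classifiers with $f_c=f$ equals*
$$\min\big\{1,\ U\,\Phi(\Phi^{-1}(f)-\pi\epsilon)\big\}.$$

*Proof.* For the upper bound, apply (2) to $\{\mathcal C\neq c\}$ and multiply the volume of the safe set by $U_c$.

For the converse, take $\{\mathcal C\ne c\}=\mathcal A_n$ from Lemma 1, with $\alpha=-\Phi^{-1}(f)$. The volume $v_n$ of the safe set tends to $\Phi(\Phi^{-1}(f)-\pi\epsilon)$. Let $\rho_c=\min\{U,1/v_n\}$ on the safe set, and spread the remaining mass evenly over its complement. ∎

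Theorem 1 rests on a functional inequality. Fix a smooth even function $\omega$ that equals $p^4/4$ on $[-2,2]$, with $\omega''$ nondecreasing on $[0,\infty)$ and constant on $[3,\infty)$. Then $\omega(p)/p^2$ is bounded and nondecreasing in $|p|$.

**Lemma 2 (Surcharge and rebate).** *There are positive absolute constants $\Gamma_0$, $L$ and $\eta<1$ such that the following holds for all $T$ above an absolute constant. Put*
$$\Psi_h(p)=\frac{p^2}2+\begin{cases}\Gamma_0\,\omega(p),&|h|\le L,\\ 0,&L<|h|<T/4,\\ -\eta T^{-2}\omega(Tp),&|h|\ge T/4.\end{cases}$$
*Then $\Psi_h''\ge\frac12$. For any $n$, any $0<\sigma\le1$ and any Lipschitz $u:[0,\pi]^n\to\mathbb R$, define $h$ by $\Phi(h)=\int\Phi(u/\sigma)\,d\mu$. Then*
$$\int\frac1\sigma\,\phi\Big(\frac u\sigma\Big)\Big[\frac{1+\sigma^2}2+\sum_i\Psi_h(\partial_iu)\Big]d\mu\ \ge\ \phi(h).\tag{3}$$

To read (3), think of $u$ as the signed distance to a surface with unit normal $N$, and let $\sigma\to0$. The left side becomes the area of the surface, plus a correction that measures how concentrated $N$ is on few pixels. Middle volumes need a surcharge, while extreme volumes allow a rebate. An expanding set spends only a bounded time at middle volumes, so over a long expansion the rebate wins. Appendix A makes this precise, and Appendix B proves Lemma 2.

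## 5 Effect of dimensionality

Let $s_n(\epsilon)$ be the supremum of the volume of the safe set over classifiers with $f_c\le\frac12$. This is the concentration function of the cube. The next result, proved in Appendix C, shows that the last term of (2) has the right order.

**Theorem 3 (The cost of finite dimension).** *Uniformly for $\epsilon_0\le\epsilon\le\sqrt n/26$,*
$$s_n(\epsilon)=\Phi\big(-\pi\epsilon-\Theta(\epsilon^3/n)\big)=\Phi(-\pi\epsilon)\,\exp\big(-\Theta(\epsilon^4/n)\big).$$

With the density bound and the radius fixed, extra pixels can only help the defender, who is free to ignore them. Theorem 3 shows that the relative benefit of further pixels to the safe volume becomes negligible exactly when $n\gg\epsilon^4$.

## 6 Discussion: Can the bound be pushed further?

**Small radii.** Some threshold $\epsilon_0$ is necessary. The slab $\{x_1\le(1-\epsilon)/2\}$ violates the bound $\Phi(\alpha+\pi\epsilon)$ whenever $\Phi(\pi\epsilon/2)>(1+\epsilon)/2$. By concavity this happens for all $0<\epsilon\le3/4$, since $\Phi(3\pi/8)>0.88$. We have not determined the best $\epsilon_0$. The value supplied by our proof is very large, so we make no numerical claim about particular datasets.

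**A printed exponent.** Equation (5) in the arXiv text of Shafahi et al. displays the tail $e^{-2\pi\epsilon^2}/(2\pi\epsilon)$, whereas their Gaussian comparison gives $e^{-\pi\epsilon^2}/(2\pi\epsilon)$. Lemma 1 rules out the displayed version, because $2\pi>\pi^2/2$.

**Two well-separated classes.** Ismailov et al. bound the largest distance between two subsets of the cube of volume $v$. Theorem 1 and Lemma 1 close the gap between their bounds for every $v\le\Phi(-\pi\epsilon_0/2)$. As $n\to\infty$, this distance tends to exactly $\frac2\pi|\Phi^{-1}(v)|$.

## 7 So... how inevitable are they?

For large Euclidean radii, Theorem 2 says all that can be deduced from a density bound and the size of the class region. Theorem 3 measures what knowing the dimension adds. Guarantees that go beyond these must use further information about the data or the classifier.

## A Proof of Theorem 1

By inner regularity we may assume that $\mathcal A$ is compact. Take $T=\pi\epsilon$ large enough for Lemma 2, with $T\ge\max\{1,\,8L\Gamma_0/\eta\}$.

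We use the Hopf–Lax formula (Evans, 2010, §3.3). If $\Psi$ is smooth, even, convex and superlinear, with Legendre transform $\Psi^*$, and $u(\cdot,0)$ is Lipschitz, then
$$u(x,t)=\frac{1+\sigma^2}2\,t+\sup_{y\in\mathbb R^n}\Big[u(y,0)-t\sum_i\Psi^*\Big(\frac{x_i-y_i}t\Big)\Big]$$
is Lipschitz and solves $\partial_tu=\frac{1+\sigma^2}2+\sum_i\Psi(\partial_iu)$ almost everywhere. The formula preserves evenness and periodicity.

Start from $u(x,0)=\sqrt\sigma-\operatorname{dist}(x,\mathcal A)/\sigma$, and define $h(t)$ by $\Phi(h(t))=\int\Phi(u(x,t)/\sigma)\,d\mu$. This function is continuous and strictly increasing. Run the evolution until time $T$ with $\Psi=\Psi_{h(t)}$, restarting the formula whenever $h$ crosses one of $\pm L,\pm T/4$. There are at most five phases. Call their durations $t_j$ and their Hamiltonians $\Psi^{(j)}$.

The derivative of $\Phi(h(t))$ is the left side of (3), so $h'\ge1$ almost everywhere. Therefore
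$$h(T)\ge h(0)+T.\tag{4}$$
Moreover, the surcharge applies for time at most $2L$, and the rebate for time at least $T/2$. Since $\omega(p)\le T^{-2}\omega(Tp)$,
$$\sum_jt_j\Psi^{(j)}(p)\le\frac{Tp^2}2+2L\Gamma_0\,\omega(p)-\frac{\eta}{2T}\,\omega(Tp)\le\frac{Tp^2}2-\frac\eta{4T}\,\omega(Tp).$$
Suppose a coordinate moves by $d_j$ in phase $j$, and let $d=\sum_jd_j$. Testing each Legendre transform at $p=d/T$ gives
$$\sum_jt_j\,\Psi^{(j)*}(d_j/t_j)\ge\frac1{2T}\Big(d^2+\frac\eta2\,\omega(d)\Big).$$
Put $\operatorname{cost}(x,y)=\sum_i[(x_i-y_i)^2+\frac\eta2\omega(x_i-y_i)]$. For $x$ in the cube, reflecting $y$ into the cube does not increase any $|x_i-y_i|$. Hence
$$u(x,T)\le\frac{1+\sigma^2}2\,T+\sqrt\sigma-\min_{y\in[0,\pi]^n}\Big[\frac{\operatorname{dist}(y,\mathcal A)}\sigma+\frac{\operatorname{cost}(x,y)}{2T}\Big].$$

Let $\sigma\to0$. If $\min_{y\in\mathcal A}\operatorname{cost}(x,y)>T^2$, the right side has a negative limit, so $\Phi(u(x,T)/\sigma)\to0$. Also $\Phi(h(0))\ge\Phi(\alpha)\Phi(\sigma^{-1/2})$. By (4) and dominated convergence,
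$$\mu\Big\{x:\min_{y\in\mathcal A}\operatorname{cost}(x,y)\le T^2\Big\}\ge\Phi(\alpha+T).$$
For $|d|\le1$ we have $\omega(\pi d)\ge\pi^2d^4/4$. Rescaling gives (1) with $c_0=\eta/8$.

Inequality (2) is trivial if $\epsilon\ge\sqrt n$. Otherwise, apply (1) with radius $\epsilon'=\epsilon\sqrt{1+c_0\epsilon^2/n}$. Since $\|d\|_4^4\ge\|d\|_2^4/n$, every perturbation allowed there has Euclidean norm at most $\epsilon$. Finally, $\pi\epsilon'\ge\pi\epsilon+c_0\epsilon^3/n$, because $\sqrt{1+s}\ge1+s/3$ on $[0,1]$. ∎

## B Proof of Lemma 2

We take an extremal counterexample and attach to it a number $D$. Extremality bounds $D$ from above. Two integrations by parts bound it from below, and the bounds are incompatible.

### B.1 A smooth family of costs

Let $\Gamma(\sigma)=100\exp(B(1-\sigma))$ and $\Gamma_0=\Gamma(0)$, and assume $T\ge8L$. Choose smooth cutoffs $\chi,\tilde\chi:\mathbb R\to[0,1]$ such that

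- $\chi=1$ for $|h|\le L_0$, and $\chi=0$ for $|h|\ge L$;
- $\tilde\chi=0$ for $|h|\le T/8$, and $\tilde\chi=1$ for $|h|\ge T/4$.

The constants $B,L_0,\eta$ are fixed in B.6. It suffices to prove (3) with $\Psi_h$ replaced by the smaller function
$$\Psi(p)=\frac{p^2}2+\chi(h)\Gamma(\sigma)\,\omega(p)-\tilde\chi(h)\,\eta T^{-2}\omega(Tp).$$
Recall that $\omega(p)\le Cp^2$. For small $\eta$, and $L$ large in terms of $B$ and $L_0$, we can therefore make the cutoffs vary so slowly that
$$|\partial_h\Psi|\le\Psi.\tag{5}$$

Write
$$\xi=\Psi',\qquad a=\Psi'',\qquad Q=p\xi-\Psi,\qquad b=(2Q/p)'.$$
For each $(\sigma,h)$, the cost has one of two types.

*Type I: $\tilde\chi(h)=0$.* Put $\gamma=\chi(h)\Gamma(\sigma)$ and $\lambda^2=1+\gamma$. For $|p|\le2$,
$$\xi=p+\gamma p^3,\qquad a=1+3\gamma p^2,\qquad 2Q=p^2+\tfrac32\gamma p^4,\qquad b=1+\tfrac92\gamma p^2.$$

*Type II: $\tilde\chi(h)>0$, so $\chi(h)=0$.* Put $\lambda^2=1+\eta T^2$. Each of $2\Psi/p^2$, $\xi/p$, $a$, $2Q/p^2$, $Q''$ and $b$ equals $1+O(\eta\min\{T^2p^2,1\})$.

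Take $\eta$ below a small absolute constant. In both types $a\ge\frac12$ and $Q''=a+pa'\ge\frac12$ on $\mathbb R$, so $\Psi,Q\ge p^2/4$. For $|p|\le2$, the formulas above also give
$$a\le2b,\qquad\Psi\le2Q,\qquad\xi^2\le CaQ,\tag{6}$$
$$Q\le p\xi\le C\lambda^2p^2,\qquad2Q\le p^2+C\lambda^2p^4,\qquad ab\ge1-\min\{C\lambda^2p^2,\tfrac1{100}\}.\tag{7}$$
Here and below, $C$ does not depend on $B,L_0,L,\eta$ or $T$.

### B.2 An extremal counterexample

Write $u_i=\partial_iu$ and $u_{ij}=\partial_i\partial_ju$. Let $\xi_i,a_i,b_i,Q_i$ denote the values of $\xi,a,b,Q$ at $u_i$. Put
$$k=\frac{1+\sigma^2}2,\qquad W=\frac1\sigma\phi\Big(\frac u\sigma\Big),\qquad e=k+\sum_i\Psi(u_i),\qquad\mathcal F=\int We\,d\mu .$$

Suppose that $\mathcal F-\phi(h)=-\delta<0$ for some pair $(u^0,\sigma_0)$. Choose $h_1$ so that $\phi(h)\ge\delta$ implies $|h|\le h_1$. Choose $M$ larger than both $\|u^0\|_\infty/\sigma_0$ and $h_1+2\pi\sqrt n/\sigma_0$, and let $\zeta(s)=(|s|-M)_+^4$. We minimize
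$$J(u,\sigma)=\mathcal F-\phi(h)+\int\zeta(u/\sigma)\,d\mu$$
over bounded $u\in H^1([0,\pi]^n)$ and $\sigma\in[\sigma_0,1]$, with $h$ always defined as in Lemma 2.

**Existence.** Where $J\le-\delta$, we have $|h|\le h_1$, $\mathcal F<\phi(h)$ and $\int\zeta\le1$. Truncate $u/\sigma$ at $\pm M'$, where $M'>M$, and put $m=\int(|u/\sigma|-M')_+\,d\mu$. The penalty drops by at least $\zeta'(M')m$. In particular, $m$ is small when $M'$ is large.

Truncation changes $\Phi(h)$ by at most $m$ and $\int kW$ by at most $m/\sigma_0$. At fixed $\Psi$, it does not increase the gradient terms. By (5), it therefore increases $\mathcal F-\phi(h)$ by at most $m$ times a constant independent of $M'$. So for large $M'$, truncation does not increase $J$.

A minimizing sequence can thus be taken uniformly bounded. It is then bounded in $H^1$, since $\Psi\ge p^2/4$. Convexity of $\Psi$ gives weak lower semicontinuity, and hence a minimizer $(u,\sigma)$. This $u$ is not constant, because constants have $\mathcal F=(k/\sigma)\phi(h)\ge\phi(h)$.

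**The equation.** Put
$$P=\frac{k-\sum_iQ_i}{\sigma^2},\qquad Z(u)=\frac{\zeta'(u/\sigma)}{\phi(u/\sigma)},\qquad H=-h-\frac1{\phi(h)}\int W\sum_i(\partial_h\Psi)(u_i)\,d\mu .$$
The function $Z$ is nondecreasing. By (5) and $\mathcal F<\phi(h)$,
$$|H|\ge|h|-1.\tag{8}$$
With $W'=-uW/\sigma^2$, the Euler–Lagrange equation is
$$W'e-\sum_j\partial_j(W\xi_j)=(H-Z)W.\tag{9}$$
Since $\Psi$ is even, (9) holds weakly on the whole torus. Bounded $H^1$ solutions of uniformly elliptic scalar equations in divergence form with natural (quadratic) growth have Hölder continuous gradients (Ladyzhenskaya & Ural'tseva, 1968, Chapter 4). Schauder estimates then give $u\in C^3$.

After division by $W$, equation (9) reads $\sum_j\partial_j\xi_j+Pu+H=Z$. Differentiating in $x_i$ and using $Q'=pa$ gives
$$\mathcal Lu_i=(Z'-P)u_i,\qquad\text{where }\ \mathcal Lf=\frac1W\sum_j\partial_j(Wa_j\partial_jf).\tag{10}$$

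**A gradient bound.** By (10),
$$\mathcal L\sum_iQ_i=\sum_{i,j}Q''(u_i)\,a_ju_{ij}^2+(Z'-P)\sum_ia_iu_i^2 .$$
At a minimum of $P$, the left side is at most $0$. If $P<0$ there, then $\nabla u\ne0$ and the right side is positive. Hence $P\ge0$ everywhere. With (6), this gives
$$\sum_iQ_i\le1,\qquad|\nabla u|\le2,\qquad\tfrac12\le e\le3,\qquad\sum_i\xi_i^2/a_i\le C.\tag{11}$$
The function $u/\sigma$ takes the value $h$ somewhere, so $|u/\sigma|<M$. Thus $Z$ and $Z'$ vanish in (9) and (10).

### B.3 The upper bound

Let $\mathbb E$ denote the average with weight $W$, and put
$$D=\mathbb E\Big[\sum_{i,j}b_ia_ju_{ij}^2-2\sum_iQ_i\Big],\qquad\tau=\mathbb E\sum_iu_i^4>0.$$
Varying $\sigma$ with $u/\sigma$ fixed leaves $h$ and the penalty unchanged, and gives
$$\sigma\frac{dJ}{d\sigma}=\int W\Big[\sigma^2(1-P)+\frac\sigma4\chi(h)\Gamma'(\sigma)\sum_iu_i^4\Big]d\mu .$$
If $\sigma<1$, this is nonnegative by minimality, so $1-\mathbb EP\ge B\chi(h)\Gamma(\sigma)\tau/(4\sigma)$. If $\sigma=1$, then $P\le1$ by definition. In both cases $\mathbb EP\le1$.

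Multiply (10) by $2Q(u_i)/u_i$, sum over $i$, and integrate by parts. The result is $\mathbb E\sum_{i,j}b_ia_ju_{ij}^2=2\,\mathbb E[P\sum_iQ_i]$. By Jensen's inequality,
$$D=2\,\mathbb E\big[(P-1)(k-\sigma^2P)\big]\le2(\mathbb EP-1)(k-\sigma^2\mathbb EP)\le-(1-\sigma^2)(1-\mathbb EP).$$
Therefore
$$D\le-\frac{1-\sigma^2}{4\sigma}\,B\chi(h)\Gamma(\sigma)\,\tau\le0.\tag{12}$$

### B.4 The main lower bound

**Claim 1.** *There are absolute constants $c_1,C_1>0$, independent of $B,L_0,L,\eta,T$, such that $D\ge(c_1H^2-C_1\lambda^2)\tau$.*

**Step 1: a test function.** Fix a smooth, even, compactly supported $r:\mathbb R\to[0,1]$ with $r(s)=1-s^2$ near $0$ and $-\frac14\le sr'(s)\le0$. Such a function exists because $\int^\infty ds/s$ diverges. It satisfies $1-r^2\le Cs^2$ everywhere, and $1-r^2\ge s^2/C$ on its support.

For a small constant $p_0$ and a large constant $K$, set
$$\vartheta(p)=p\,r(K\lambda p),\qquad\beta(p)=\int_0^p\min\{s^2,p_0^2\}\,ds,\qquad\kappa=H/e,$$
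$$F(x,p)=-\vartheta(p)^2\cot x+\kappa\beta(p),\qquad G=F+\kappa\beta .$$
We take $K$ so large that $\vartheta(p)=0$ for $|p|\ge p_0$. The constants $C$ below do not depend on $p_0$ or $K$.

In the $i$th term of a sum, these functions are evaluated at $(x,p)=(x_i,u_i)$. The partial derivatives $F_x\ge0$ and $F_p$ are taken at fixed $\kappa$. By symmetry $u_i$ vanishes where $\sin x_i=0$, so $F(x_i,u_i)$ is $C^1$ on the torus.

**Step 2: integration by parts.** Equation (9) gives the stress–energy identity
$$\sum_j\partial_j\big[W(e\,\delta_{ij}-u_i\xi_j)\big]=HWu_i .$$
Multiply it by $F(x_i,u_i)/e$, sum over $i$, and integrate. With $w_i=\partial_ie=\sum_j\xi_ju_{ij}$, we obtain
$$\mathbb E\sum_i\big(F_x+F_pu_{ii}+\kappa pF\big)=\mathbb E\,\mathcal E,\tag{13}$$
where
$$\mathcal E=\frac1e\sum_i\big[p\xi F_x+(pF_p+G)w_i\big]-\frac1{e^2}\Big(\sum_ipG\Big)\sum_j\xi_jw_j .$$
By Cauchy–Schwarz and (11),
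$$|\mathcal E|\le2\sum_ip\xi F_x+C\Big(\sum_i(p^2F_p^2+G^2)\Big)^{1/2}\Big(\sum_ia_iw_i^2\Big)^{1/2}.$$
Separating the term $j=i$ in $w_i$, and using (6) and (11), gives
$$\sum_ia_iw_i^2\le C\sum_{i\ne j}b_ia_ju_{ij}^2+C\sum_iQ_ia_ib_iu_{ii}^2 .$$
Young's inequality now yields
$$|\mathcal E|\le\sum_{i\ne j}b_ia_ju_{ij}^2+\sum_i\Big[\frac{Q_i}{100}a_ib_iu_{ii}^2+2p\xi F_x+C(p^2F_p^2+G^2)\Big].$$

Add the left side of (13) to $D$, subtract the right side, and insert this bound. The off-diagonal terms cancel. The coefficient of $u_{ii}^2$ becomes $q=ab(1-Q/100)>0$. By (7) and (11), $1/q\le1+\min\{C\lambda^2p^2,\frac1{20}\}$. Since $qu_{ii}^2+F_pu_{ii}\ge-F_p^2/(4q)$,
$$D\ge\mathbb E\sum_i(\mathcal M-\mathcal R-2Q),\tag{14}$$
where
$$\mathcal M=F_x-\tfrac14F_p^2+\kappa pF,$$
$$\mathcal R=\min\{C\lambda^2p^2,\tfrac1{80}\}F_p^2+C\lambda^2p^2F_x+C(p^2F_p^2+G^2).$$

**Step 3: a pointwise estimate.** First let $|p|\le p_0$. Put $y=\vartheta\cot x$ and $z=\kappa p^2$. Abbreviate $r=r(K\lambda p)$ and $\dot r=\vartheta'-r\in[-\frac14,0]$. Then
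$$F_x=\vartheta^2+y^2,\qquad F_p=z-2(r+\dot r)y,\qquad F=p\big(\tfrac13z-ry\big),\qquad G=p\big(\tfrac23z-ry\big).$$
It follows that
$$\begin{aligned}\mathcal M&=\vartheta^2+\big(1-(r+\dot r)^2\big)y^2+\dot r\,yz+\tfrac1{12}z^2\\&\ge\vartheta^2+\big(1-(r+\dot r)^2-6\dot r^2\big)y^2+\tfrac1{24}z^2\\&\ge\vartheta^2+\tfrac12(1-r^2)y^2+\tfrac1{24}z^2 .\end{aligned}$$
For the last step, the coefficient of $y^2$ is concave in $\dot r$, so it is enough to check $\dot r=0$ and $\dot r=-\frac14$. Since $F_p^2\le8y^2+2z^2$, we also have
$$\mathcal R\le C\lambda^2p^2(p^2+y^2)+\big(\tfrac1{40}+Cp_0^2\big)z^2 .$$
Where $y\ne0$, we know that $1-r^2\ge K^2\lambda^2p^2/C$. Choosing $p_0$ small and then $K$ large gives
$$\mathcal M-\mathcal R\ge\vartheta^2-C\lambda^2p^4+z^2/100.\tag{15}$$

Now let $p_0<|p|\le2$, and put $z=\kappa p_0p$. Here $\vartheta=0$, $F=\kappa\beta$ and $|F_p|=|\kappa|p_0^2\le|z|$. Also $p_0^2p^2/3\le p\beta\le p_0^2p^2$. Hence $\mathcal M\ge z^2/12$ and $\mathcal R\le(\frac1{80}+Cp_0^2)z^2$, so (15) holds again.

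In both ranges $\vartheta^2\ge p^2-CK^2\lambda^2p^4$. Also $z^2\ge p_0^2H^2p^4/36$, since $e\le3$. Substituting (15) and the bound on $2Q$ from (7) into (14) proves the claim. ∎

### B.5 A lower bound for $\sigma$ near 1

The bound (12) degenerates as $\sigma\to1$. There we use the surcharge directly.

**Claim 2.** *In Type I, if $\sigma\ge\frac12$ and $\gamma\ge100$, then $D>0$.*

*Proof.* Fix $i$, and write $p=u_i$ and $\ell=-u/\sigma^2$. The function $\sqrt W\xi_i$ vanishes at $x_i=0$ and $x_i=\pi$. Wirtinger's inequality in $x_i$ gives
$$\mathbb E\big(au_{ii}+\tfrac12\ell p\xi\big)^2\ge\mathbb E\,\xi^2 .$$
Let $V(p)=\int_0^ps\,\xi(s)a(s)\,ds$. The cross term on the left is $\mathbb E[\ell\,\partial_iV(u_i)]=-\mathbb E[(\ell^2-\sigma^{-2})pV]$. Thus
$$\mathbb E\,a^2u_{ii}^2\ge\mathbb E\big[\xi^2+\ell^2\big(pV-\tfrac14p^2\xi^2\big)-pV/\sigma^2\big].$$
We have $V=\frac12p\xi^2-\frac12\int_0^p\xi^2$, and $\xi(s)/s$ increases with $|s|$. So $\frac13p^2\xi^2\le pV\le\frac12p^2\xi^2$. Since $b\ge a$ and $\sigma\ge\frac12$, writing $s=\gamma p^2$ gives
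$$D\ge\mathbb E\sum_i\big[\xi^2-2p^2\xi^2-2Q\big]=\mathbb E\sum_ip^4\big[\gamma(\tfrac12+s)-2(1+s)^2\big].$$
The bound $Q\le1$ gives $s\le\sqrt{4\gamma/3}$. For $\gamma\ge100$ this implies $\gamma>4(1+s)$, so the last bracket is positive. ∎

### B.6 Choosing the constants

Set $B=6C_1$, which determines $\Gamma_0$. Choose $L_0>1$ with $c_1(L_0-1)^2>C_1(1+\Gamma_0)$, and then $L$ as in B.1. Finally, take $\eta$ small and $T$ large enough that $c_1(T/8-1)^2>C_1(1+\eta T^2)$. There are four cases.

1. *Type II.* Here $|h|\ge T/8$, so (8) and Claim 1 give $D>0$.
2. *Type I with $\chi(h)<1$.* Here $|h|>L_0$ and $\lambda^2\le1+\Gamma_0$, so again $D>0$.
3. *$\chi(h)=1$ and $\sigma\ge\frac12$.* Here $\gamma\ge100$, and Claim 2 gives $D>0$.
4. *$\chi(h)=1$ and $\sigma<\frac12$.* Claim 1 gives $D\ge-2C_1\gamma\tau$, while (12) gives $D\le-\frac38B\gamma\tau=-\frac94C_1\gamma\tau$.

Each case contradicts (12). Hence no counterexample exists, and Lemma 2 follows. ∎

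## C Proof of Theorem 3

The upper bound on $s_n(\epsilon)$ follows from (2). For the lower bound, work on the torus with $S$ as in Lemma 1 and $\mathcal A=\{S\le0\}$. Translation by $(\pi,\dots,\pi)$ changes the sign of $S$, so $\mu(\mathcal A)=\frac12$. Enlarging $\epsilon_0$ if necessary, we may assume that $n$ is large and $2\le T\le\sqrt n/8$.

**The boundary.** Let $X=\frac1n\sum_i\cos2x_i$. Then $|\nabla S|^2=1-X$, and the Hessian of $S$ has squared Frobenius norm $1+X$. Consider the smooth surface $\Sigma=\{S=0,\ |X|<\frac12\}$, with normal $N=\nabla S/|\nabla S|$. Its principal curvatures satisfy
$$|k_j|\le\frac2{\sqrt n},\qquad\sum_jk_j^2\le\frac{1+X}{1-X}\le3 .$$

Normalize area by $(2\pi)^{-n}$, and let $\nu$ be area on $\{S=0\}$ divided by $|\nabla S|$. The critical points of $S$ are nondegenerate and $n\ge3$, so these measures depend continuously on the level. The coarea formula and Fourier inversion give, for $m=0,1,2$,
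$$\int\prod_{i\le m}\cos2x_i\,d\nu=\frac{\sqrt{n/2}}{2\pi}\int_{\mathbb R}(-J_2(z))^mJ_0(z)^{n-m}\,dz .$$
The Bessel function $J_0$ equals $1-z^2/4+O(z^4)$ near $0$, has modulus less than $1$ elsewhere, and is $O(|z|^{-1/2})$. Also $|J_2(z)|\le\min\{z^2,1\}$. By Laplace's method, the expression above is $\phi(0)+O(1/n)$ for $m=0$, and $O(1/n)$ for $m=1,2$.

Consequently $\int X\,d\nu$ and $\int X^2\,d\nu$ are $O(1/n)$. Expanding in $X$ with an $O(X^2)$ remainder shows that $\Sigma$ has area $\phi(0)+O(1/n)$. It also shows that the average of $\sum_jk_j^2$ over $\Sigma$ is at most $1+O(1/n)$.

**The tube.** Let $x\in\Sigma$ and $0<t\le\sqrt n/4$. If $y\in\mathbb R^n$, $y\ne x$ and $|y-x-tN|\le t$, then $N\cdot(y-x)\ge|y-x|^2/(2t)$. Taylor's theorem gives
$$S(y)\ge|y-x|^2\Big(\frac1{2\sqrt2\,t}-\frac1{\sqrt{2n}}\Big)>0 .$$
So $x$ is the unique point of $\mathcal A$ nearest to $x+tN$. The map $(x,t)\mapsto x+tN$ is therefore injective, and its Jacobian is $\prod_j(1+tk_j)$.

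Translation by $(\pi,\dots,\pi)$ preserves $\Sigma$ and negates the curvatures. The mean of the Jacobians at two paired points is at least
$$\prod_j(1-t^2k_j^2)^{1/2}\ge\exp\Big(-\frac{t^2}2\sum_jk_j^2-\frac{Ct^4}n\Big).$$
Jensen's inequality on $\Sigma$ now gives
$$1-\mu[\mathcal A(T)]\ge\int_T^{\sqrt n/4}\phi(t)\exp(-Ct^4/n)\,dt .\tag{16}$$

**Conclusion.** Put $g(t)=t+C't^3/n$. For $t\ge2$,
$$\phi(g(t))\,g'(t)\le\phi(t)\exp\big(-C't^4/(4n)\big).$$
For a large absolute constant $C'$, the integrand in (16) is thus at least $\exp(128/n)\,\phi(g)g'$.

We have $g(\sqrt n/4)-g(T)\ge\sqrt n/8$, and $\Phi(-s-s')\le\exp(-s'^2/2)\,\Phi(-s)$ for $s,s'\ge0$. Hence
$$1-\mu[\mathcal A(T)]\ge\exp(128/n)\big(1-\exp(-n/128)\big)\,\Phi(-g(T))\ge\Phi(-g(T)),$$
where the last step uses $1-\exp(-s)\ge s/(1+s)\ge\exp(-1/s)$.

This proves $s_n(\epsilon)\ge\Phi(-\pi\epsilon-C\epsilon^3/n)$. The second form in Theorem 3 follows because $\phi(s)/\Phi(-s)=\Theta(s)$ for $s\ge1$. ∎
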